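\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\aw}{\mathrm{aw}}
\newcommand{\ag}{\mathrm{ag}}

\title{Compact Frozen Knowledge for Every Task:\\ Exact Frontiers of Data, Reliability and Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a short frozen state can replace a training corpus. One of $m$ worlds generates the data, and an arbitrary task is solvable with error $m^{-a}$ from $n$ documents. For Gaussian measurements in any dimension, and for finite alphabets with weakly informative documents, we find the exact worst-case exponent $F(a,r)$ that a short state retains from $rn$ documents. Error $m^{-a'}$ is always attainable with $O(\log m)$ bits if $a'<F(a,r)$, and can require $m^{\Omega(1)}$ bits if $a'>F(a,r)$. There are two such frontiers, one for a task known during training and one for a task revealed after the state is frozen. Both are explicit. For all finite-alphabet experiments whose log-likelihood ratios have range at most $L$, a single state of $O((1+L)\eps^{-1}\log m)$ bits, computed from $(1+\eps)n$ documents, preserves error $\delta$ for every task once $\log(1/\delta)\gtrsim(1+L)\eps^{-2}\log m$. This number of bits is optimal in order. In particular, Song's coverage number can demand nearly $m$ bits at the optimal reliability exponent, but its worst case falls to $\Theta((1+L)\eps^{-1}\log m)$ bits when an $\eps$ fraction of that exponent is given up. The main tool is a dimension-free inequality that controls the distance from one fitted law to all plausible worlds at once.
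\end{abstract}

\section{Introduction}\label{sec:intro}

Training sees a corpus, while deployment sees only what training wrote down. If there are $m$ possible worlds, naming one takes $\log_2m$ bits. Naming the set of worlds that a corpus leaves plausible can take $m$ bits, and it is this set that a deployed program has to serve. For worlds with $d$-bit descriptions, the two costs are $d$ and $2^d$. We ask three questions about this gap. How many frozen bits preserve a given solving ability (Q1)? How much extra data does compression cost (Q2)? Must the task be known before the state is frozen (Q3)?

\paragraph{Capacity at finite sample size.} \citet{song2026} showed that, for a fixed finite problem and $n\to\infty$, reliability exponent $\gamma$ costs exactly $\lceil\log_2K_\gamma\rceil$ bits, where $K_\gamma$ is a covering number. That paper evaluates or bounds $K_\gamma$ in three structured models. Its general risk bound has the prefactor $(n+1)^{|\cX|}$, where $\cX$ is the document alphabet. The bound of \citet{park2026}, which places no limit on capacity, has a prefactor exponential in $m$. Neither bound is informative for large alphabets and errors polynomial in $1/m$. We show that this is the regime in which the need for capacity changes abruptly, and we locate the change.

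\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{The exact frontier (Section~\ref{sec:frontier}).} Two explicit functions separate the reliabilities attainable with $O(\log m)$ bits from those that can need $m^{\Omega(1)}$ bits (Theorem~\ref{thm:frontier}). The arrangement of the worlds and the success relation are arbitrary.
\item \textbf{Codes at every sample size (Section~\ref{sec:codes}).} Achievability comes from a nonasymptotic bound that is free of the dimension, the alphabet and the number of programs (Theorem~\ref{thm:finite}). It also covers strongly informative documents.
\item \textbf{The coverage number (Section~\ref{sec:coverage}).} We find the worst-case order of $\log K_\gamma$ below the optimal exponent (Theorem~\ref{thm:coverage}).
\end{enumerate}

\paragraph{Inherited and new.} The framework of frozen states and success regions is from \citet{song2026}. We use Augustin means \citep{augustin1978,nakiboglu2019}, the Pr\'ekopa--Leindler inequality, the fractional union bound of \citet{gallager1965}, and the Frank--Wolfe analysis of core-sets \citep{clarkson2010}. The hard experiment is the hide-and-seek family of \citet{shamir2014}. The two frontiers, the codes that attain them and the bounds on $K_\gamma$ are new. Appendix~\ref{app:attribution} gives detailed credit, and Appendices~\ref{app:codes}--\ref{app:coverage} contain the proofs.

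\section{Operational foundations}\label{sec:foundations}

An \emph{experiment} is a known family $(P_\theta)_{\theta\in\Theta}$ with $|\Theta|=m\ge2$. In world $\theta$ the documents are i.i.d.\ with law $P_\theta$, and $P_\theta^N$ denotes the density of $N$ documents. Logarithms are natural unless a base is shown. We write $D_\alpha(Q\|P)=\frac1{\alpha-1}\log\int Q^\alpha P^{1-\alpha}$ for R\'enyi divergence and $D=D_1$ for relative entropy.

\begin{definition}[Regular experiments]\label{def:regular}
For $L\ge0$, an experiment is \emph{$L$-regular} if it is of one of two kinds.
\begin{enumerate}
\item \emph{Finite.} The laws are positive on a finite alphabet, and each belongs to the set $\cQ$ of positive laws $Q$ such that
\begin{equation}\label{eq:regular}
\frac{Q(x)}{P_\theta(x)}\le e^L\,\frac{Q(x')}{P_\theta(x')}\qquad\text{for all }\theta,x,x'.
\end{equation}
\item \emph{Gaussian.} Each law belongs to $\cQ=\{\cN(\mu,\Sigma):\mu\in\R^d\}$ for a common $\Sigma\succ0$. The dimension and the means are arbitrary, and we may take $L=0$.
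\end{enumerate}
Members of $\cQ$ are called \emph{reference laws}.
\end{definition}

Every finite-alphabet experiment with a common support is $L$-regular for some finite $L$.

A \emph{menu} $\Pi$ is a nonempty set of programs. Each program has a \emph{failure set} $S\subseteq\Theta$, the complement of its success region. In \citet{song2026} the menu is produced by the task and by the budgets for evidence, generation and verification. We allow every menu, so the results apply to every such contract. A menu is \emph{$(n,\delta)$-solvable} if some randomized rule maps $n$ documents to a program that fails with probability at most $\delta$ in each world. This benchmark rule has no capacity limit.

\begin{definition}[Frozen codes]\label{def:codes}
A $B$-bit \emph{encoder} is a randomized map from $N$ documents to a state $W$ with at most $2^B$ values. A \emph{decoder} for $\Pi$ maps each state to a program of $\Pi$, possibly at random. The two share no randomness. Their \emph{risk} is the largest failure probability over the worlds. For a given experiment and given $(n,\delta,N)$, a risk level is attained
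\begin{enumerate}
\item by \emph{task-aware} codes if every $(n,\delta)$-solvable menu has an encoder and a decoder with at most that risk;
\item by a \emph{task-agnostic} code if there is one encoder for which every $(n,\delta)$-solvable menu has a decoder with at most that risk.
\end{enumerate}
\end{definition}

With $N=n$ and $B=m$, task-aware codes attain risk $\delta$ by storing the failure set of the benchmark's program.

\section{The exact frontier}\label{sec:frontier}

For $a,r>0$ define, with $b$ ranging over $[0,\min\{1,\sqrt a\}]$,
\begin{align*}
F_\aw(a,r)&=\min_b\Bigl\{b^2+\Bigl(\sqrt r\,(\sqrt a-b)-\sqrt{1-b^2}\Bigr)_+^2\Bigr\},\\
F_\ag(a,r)&=\min_b\Bigl\{b^2+\Bigl(\sqrt r\,(\sqrt a-b)-1\Bigr)_+^2\Bigr\}.
\end{align*}

\begin{theorem}[Exact frontier of compact knowledge]\label{thm:frontier}
Fix $a,a',r>0$, and put $\delta=m^{-a}$ and $N=\lceil rn\rceil$. Let $F=F_\aw$ for task-aware codes and $F=F_\ag$ for task-agnostic codes.
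\begin{enumerate}
\item[(a)] \emph{Achievability.} If $a'<F(a,r)$, there are $L_0>0$, $C$ and $m_0$, depending only on $(a,a',r)$, with the following property. For every $m\ge m_0$, every $n\ge1$ and every $L_0$-regular experiment, risk $m^{-a'}$ is attained with $C\log_2m$ bits. This includes every Gaussian experiment.
\item[(b)] \emph{Converse.} If $a'>F(a,r)$, there is $\beta>0$ such that, for all large $m$, some experiment and some $n$ do not allow risk $m^{-a'}$ with $m^\beta$ bits. The experiment can be chosen Gaussian. It can also be chosen finite and $L$-regular with $L\to0$ as $m\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof outline (Appendix~\ref{app:frontier})]
Part (a) follows by optimizing Theorem~\ref{thm:finite} below. For (b), the true world is a biased coordinate among $m$ independent ones, and a program must discard $m^{1-b^2}$ coordinates without discarding the true one. The benchmark discards those that look least biased. A short code can address only sets that contain coordinates which look biased by chance. The terms $\sqrt{1-b^2}$ and $1$ measure how biased these coordinates look.
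\end{proof}

Setting $a'=a$ gives the amount of data needed to compress without losing reliability.

\begin{corollary}[The data cost of compression]\label{cor:overhead}
For $a>1$, we have $F(a,r)>a$ if $r>r_*(a)$ and $F(a,r)<a$ if $r<r_*(a)$, where $r_*$ is respectively
\[
r_\aw(a)=\max_{0\le b\le1}\Bigl(\frac{\sqrt{1-b^2}+\sqrt{a-b^2}}{\sqrt a-b}\Bigr)^2,\qquad
r_\ag(a)=\Bigl(\frac{1+\sqrt{a-1}}{\sqrt a-1}\Bigr)^2 .
\]
As $a\to\infty$, $r_\aw=1+\sqrt{8/a}+O(1/a)$ and $r_\ag=1+4/\sqrt a+O(1/a)$. For $a\le1$, we have $F(a,r)<a$ for every $r$. For $a<1$ and any fixed $r$, even task-aware codes can need $m^{1-a-o(1)}$ bits to keep risk $m^{-a}$.
\end{corollary}

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lccccc@{}}
\toprule
benchmark error & $m^{-1}$ & $m^{-2}$ & $m^{-4}$ & $m^{-16}$ & $m^{-100}$\\
\midrule
task known in training, $r_\aw$ & $\infty$ & 8.82 & 4.13 & 2.00 & 1.32\\
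task revealed at deployment, $r_\ag$ & $\infty$ & 23.3 & 7.46 & 2.64 & 1.48\\
\bottomrule
\end{tabular}
\caption{The factor of data at which worst-case capacity drops from $m^{\Omega(1)}$ to $O(\log m)$ bits.}
\end{table}

\paragraph{Interpretation.} Every capacity between $\omega(\log m)$ and $m^{o(1)}$ bits has the same worst-case exponent. Beyond the frontier, a model must grow exponentially in the description length of a world, or else be trained on more data. The hard task in the task-aware converse is an ordinary one: generate a list of a prescribed length and check it with an equality verifier.

\section{Codes at every sample size}\label{sec:codes}

Throughout this section the experiment is $L$-regular. The codes run the benchmark rule on documents simulated from a reference law. The program it returns is unlikely to fail in worlds close to that law. We therefore need a reference law that is close to all the worlds that remain plausible, and a short description of it. The next two lemmas supply these.

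\begin{lemma}[A reference law for all plausible worlds]\label{lem:reference}
Let $t\in(0,1)$, $N\ge1$, and let $w$ be a probability vector on $\Theta$. There is a function $G\ge0$ on corpora with $\int G\le1$ such that every corpus $x$ has a reference law $Q_x\in\cQ$ with
\[
\sum_{\theta}w_\theta\Bigl[P_\theta^N(x)\,e^{N D_{1-t}(Q_x\|P_\theta)}\Bigr]^t\ \le\ G(x)^t .
\]
\end{lemma}

The law $Q_x$ depends on the same corpus against which it is scored, yet the inequality has no penalty for this choice. That is why the frontier does not depend on how the worlds are arranged. For finite alphabets the lemma follows from an identity for a sequence of Augustin means. For Gaussians it follows from the Pr\'ekopa--Leindler inequality.

An \emph{ensemble} of length $j$ is a law proportional to $\prod_{i=1}^jP_{\theta_i}^{\,2i/(j(j+1))}$, so its log-density is a weighted average over $j$ worlds, up to normalization. Let $\cE_k$ be the set of ensembles of length at most $k$. Then $\cE_k\subseteq\cQ$ and $|\cE_k|\le2m^k$. Put
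\[
\eta=4(1+L)/k .
\]

\begin{lemma}[Short ensembles suffice]\label{lem:ensemble}
For every $Q\in\cQ$ and $R>0$ there is $Q'\in\cE_k$ with
\begin{equation}\label{eq:ensemble}
\min\{D(Q'\|P_\theta),R\}\le D(Q\|P_\theta)+\eta R\qquad\text{for all }\theta .
\end{equation}
\end{lemma}

\begin{theorem}[Finite-sample codes]\label{thm:finite}
Let $n,N,k\ge1$ and $\delta\in(0,1)$. Choose $t\in(0,1)$, $s\in(0,1]$ and $u>0$ with
\begin{equation}\label{eq:condition}
n\,u\,e^{Lu}\le N\,s(1-t)\,e^{-Lt},\qquad\text{and put}\qquad\kappa=\frac{(1-\eta)\,u}{s(1+u)} .
\end{equation}
\begin{enumerate}
\item[(i)] If $s=t$, task-aware codes with $2(m+1)m^k$ states and deterministic decoders attain risk $m^{1/t-1}\delta^\kappa$.
\item[(ii)] A task-agnostic code whose state is an ensemble in $\cE_k$ attains risk $2^{1/s}m^{1/s+1/t-2}\delta^\kappa$.
\end{enumerate}
\end{theorem}

\begin{corollary}[One state for every task]\label{cor:universal}
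Let $0<\eps\le1$, $N\ge(1+\eps)n$ and $\log(1/\delta)\ge750(1+L)\eps^{-2}\log m$. Then a task-agnostic code of $O((1+L)\eps^{-1}\log m)$ bits attains risk $\delta$. The implied constant is absolute.
\end{corollary}

By Corollary~\ref{cor:overhead}, the order $\eps^{-2}\log m$ in the hypothesis cannot be lowered, even for task-aware codes of $m^{o(1)}$ bits. The next section shows that the order of the code length cannot be lowered either.

\section{The coverage number}\label{sec:coverage}

Consider a finite experiment. Following \citet{song2026}, let $C(H)=\min_Q\max_{\theta\in H}D(Q\|P_\theta)$ and $\cH_\gamma=\{H\ne\emptyset:C(H)<\gamma\}$. Let $K_\gamma$ be the least number of programs such that each member of $\cH_\gamma$ is served entirely by one of them, with $K_\gamma=\infty$ if this is impossible. Song's coverage theorem states that risk $e^{-\gamma N+o(N)}$ is achievable with $M$ states if and only if $K_\gamma\le M$. Thus $K_\gamma<\infty$ means that $\gamma$ is achievable with unlimited capacity.

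\begin{theorem}[The price of reliability]\label{thm:coverage}
Let $0<\eps<1$ and $k=\lceil5(1+L)/\eps\rceil$.
\begin{enumerate}
\item[(i)] For every finite $L$-regular experiment and every menu with $K_\gamma<\infty$,
\[
K_{(1-\eps)\gamma}\le2m^k .
\]
Moreover, for each $\gamma$ and $N$, one encoder with values in $\cE_k$ has, for every such menu, a deterministic decoder with risk at most $m^{k-1}e^{-(1-\eps)\gamma N}$.
\item[(ii)] Fix $L>0$ and $\eps\le1/10$. For all large $m$ there are a finite $L$-regular experiment, a menu and a $\gamma$ with $K_\gamma<\infty$ and $K_{(1-\eps)\gamma}\ge m^{(1+L)/(40\eps)}$. The same experiment also has a menu and a $\gamma$ with $K_\gamma=\binom m{\lfloor m/2\rfloor}$.
\end{enumerate}
\end{theorem}

The proof of (i) shows that the at most $2m^k$ sets $H(Q)=\{\theta:D(Q\|P_\theta)<\gamma\}$, $Q\in\cE_k$, are empty or belong to $\cH_\gamma$, and that each member of $\cH_{(1-\eps)\gamma}$ lies in one of them. This bears on two open problems of \citet{song2026}.

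\paragraph{Computation.} The family $\cH_\gamma$ can have exponentially many maximal members, but only the sets $H(Q)$ need to be covered. Greedy set cover \citep{chvatal1979} returns at most $(1+\log(2m^k))K_\gamma$ programs, and they achieve exponent $(1-\eps)\gamma$. For fixed $L$ and $\eps$ and an explicit menu, this takes polynomially many operations. It uses at most $\log_2\log m+O(1)$ bits more than the optimum for exponent $\gamma$.

\paragraph{Infinite classes.} Let the $m$ worlds be a net of a larger class, in the sense that each world $\theta$ has a net point $\theta_0$ with $|\log(P_\theta/P_{\theta_0})|\le\xi$. Suppose that each set $H(Q)$, now formed in the larger class, is served by one program. Then the encoder of (i) has risk at most $m^{k-1}e^{-((1-\eps)\gamma-2\xi)N}$ on the whole class (Appendix~\ref{app:coverage}). Capacity is therefore bounded by a multiple of metric entropy.

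\section{Unification and laws of capacity}\label{sec:laws}

\paragraph{Answers to Q1--Q3.} Q1: at high reliability, $\Theta((1+L)\eps^{-1}\log m)$ bits in the worst case, for a data overhead of $\eps$. Q2: the factors $r_\aw$ and $r_\ag$. Q3: no, and the exact cost of not knowing the task is the gap between $F_\aw$ and $F_\ag$.

\paragraph{Three laws.} (1)~\emph{Reliable abilities compress best:} the data overhead is infinite at error $1/m$ and vanishes as $\log(1/\delta)/\log m\to\infty$ (Corollary~\ref{cor:overhead}). (2)~\emph{Identification is not the right size for a model:} a state of $k\log_2m$ bits loses a fraction of order $1/k$ of the exponent in the worst case (Theorem~\ref{thm:coverage}). (3)~\emph{Foreknowledge of the task saves one union bound:} with $s=t$, the task-aware code pays the factor $m^{1/t-1}$ once and the task-agnostic code pays it twice (Theorem~\ref{thm:finite}).

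\paragraph{Scope.} All frontiers are worst cases over experiments and menus, and particular problems can be easier. Theorem~\ref{thm:frontier} is exact for Gaussian experiments and as $L\to0$. For fixed $L>0$ we prove the bounds of Theorem~\ref{thm:finite}, but no exact frontier. Some bound on $L$ is needed, by Theorem~\ref{thm:coverage}(ii). We count frozen bits only, and encoding and decoding may be slow.

\paragraph{Open problems.} The exact power of $m$ needed beyond the frontier; the exact frontier at fixed $L>0$; the sharp constant in Theorem~\ref{thm:coverage}.

\appendix

\section{Theorem-level attribution and related work}\label{app:attribution}

\begin{center}\small
\begin{tabular}{@{}p{0.19\linewidth}p{0.45\linewidth}p{0.29\linewidth}@{}}
\toprule
Result & Earlier ingredient & Contribution here\\
\midrule
Lemma~\ref{lem:reference}, finite & Augustin mean and its fixed-point equation \citep{augustin1978,nakiboglu2019}; averaged sequential predictions \citep{yang1999} & iteration into identity \eqref{eq:identity}\\
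Lemma~\ref{lem:reference}, Gaussian & \citet{prekopa1973}; equivalent to a case of the hypercontractivity of \citet{bobkov2001} & its use for decision problems\\
Lemma~\ref{lem:ensemble} & core-sets for Euclidean and Bregman balls \citep{badoiu2003,nock2005,clarkson2010} & adaptation with linear dependence on $L$\\
Lemma~\ref{lem:renyi} & third-derivative control as in \citet{bach2010} & standard, proof included\\
Theorem~\ref{thm:finite} & fractional union bound \citep{gallager1965} & new\\
Theorem~\ref{thm:frontier} & hard experiment \citep{shamir2014} & both frontiers and both converses are new\\
Theorem~\ref{thm:coverage} & $K_\gamma$ and its link to covering designs \citep{song2026} & general upper bound and matching order are new\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Error exponents.} \citet{park2026} find the optimal exponent of a fixed finite decision problem, and \citet{song2026} adds the capacity constraint. Both let $n\to\infty$ first. In our notation this is the limit $a\to\infty$, where both frontiers are $(1+o(1))ra$ and the threshold is not visible.

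\paragraph{Memorization.} \citet{brown2021} and \citet{feldman2025} exhibit classification problems in which accurate learners must retain much of the training data. The latter also determine how this amount falls with the sample size in specific cluster models. Our converse is in the same spirit. The difference is that our upper bounds hold for every menu and meet the lower bounds at an exact threshold.

\paragraph{Sufficiency.} Preserving all decision problems exactly, with no extra data, is sufficiency \citep{blackwell1953}. \citet{hayashi2018} find the length of approximately sufficient statistics for smooth families of fixed dimension, when the whole sample is to be reconstructed. We preserve small failure probabilities, allow extra data, and put no bound on the dimension.

\section{Proofs for the codes}\label{app:codes}

\subsection{Reference laws}

In the finite case, condition \eqref{eq:regular} is preserved by normalized geometric means and by convex combinations. It also passes to any law $Q$ with $Q^t=\sum_\theta c_\theta P_\theta^t$ and $c_\theta\ge0$: raise \eqref{eq:regular} to the power $t$ and add. So all these laws lie in $\cQ$. In the Gaussian case a normalized geometric mean averages the mean vectors, so again $\cE_k\subseteq\cQ$.

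\begin{lemma}[Comparison of orders]\label{lem:renyi}
For $Q\in\cQ$, $\theta\in\Theta$ and $\alpha>0$,
\[
\alpha e^{-L|\alpha-1|}D(Q\|P_\theta)\le D_\alpha(Q\|P_\theta)\le\alpha e^{L|\alpha-1|}D(Q\|P_\theta).
\]
\end{lemma}

\begin{proof}
For Gaussians $D_\alpha=\alpha D$. In the finite case let $\psi(\alpha)=\log\sum_xQ^\alpha P_\theta^{1-\alpha}$. Then $\psi''$ and $\psi'''$ are the second and third central moments of $\log(Q/P_\theta)$ under a tilted law. That variable has range at most $L$, so $|\psi'''|\le L\psi''$. Hence $\psi''(y)\le e^{L|y-y'|}\psi''(y')$ for all $y,y'$. Since $\psi(0)=\psi(1)=0$, the integral formula for the second divided difference at $0,1,\alpha$ gives
\[
\frac{D_\alpha(Q\|P_\theta)}\alpha=\frac{\psi(\alpha)}{\alpha(\alpha-1)}=\iint_{y,z\ge0,\ y+z\le1}\psi''(y+\alpha z)\,dy\,dz .
\]
The outer equality extends to $\alpha=1$ by continuity. Replacing $\alpha$ by $1$ moves the argument of $\psi''$ by at most $|\alpha-1|$.
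\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reference}]
\emph{Finite case.} Put
\[
Z_\theta(Q)=\sum_yP_\theta(y)^tQ(y)^{1-t}=e^{-tD_{1-t}(Q\|P_\theta)} .
\]
For a probability vector $v$ on $\Theta$, let $Q[v]$ maximize $\sum_\theta v_\theta\log Z_\theta(Q)$ over all laws. This is the Augustin mean. The objective has infinite slope in a coordinate where $Q$ vanishes, so $Q[v]$ is positive. The Lagrange condition says that the sum below does not depend on the letter $y$, and averaging over $y\sim Q[v]$ gives its value:
\begin{equation}\label{eq:augustin}
\sum_\theta\frac{v_\theta}{Z_\theta(Q[v])}\Bigl(\frac{P_\theta(y)}{Q[v](y)}\Bigr)^t=1\qquad\text{for every }y .
\end{equation}
In particular $Q[v]^t$ is a nonnegative combination of the $P_\theta^t$, so $Q[v]\in\cQ$.

Read the corpus $x=(x_1,\dots,x_N)$ in order. Start from $v^0=w$ and set
\[
Q_i=Q[v^{i-1}],\qquad v^i_\theta=\frac{v^{i-1}_\theta}{Z_\theta(Q_i)}\Bigl(\frac{P_\theta(x_i)}{Q_i(x_i)}\Bigr)^t .
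\]
By \eqref{eq:augustin}, each $v^i$ is a probability vector. Since $Q_i$ depends only on $x_1,\dots,x_{i-1}$, the product $G(x)=\prod_iQ_i(x_i)$ is a probability law on corpora. The equation $\sum_\theta v_\theta^N=1$ now reads
\begin{equation}\label{eq:identity}
\sum_\theta w_\theta\,P_\theta^N(x)^t\exp\Bigl(t\sum_{i=1}^ND_{1-t}(Q_i\|P_\theta)\Bigr)=G(x)^t .
\end{equation}
Each $Z_\theta$ is concave, so $D_{1-t}(\cdot\|P_\theta)$ is convex. Take $Q_x=\frac1N\sum_iQ_i$ and apply Jensen's inequality.

\emph{Gaussian case.} We may assume $\Sigma=I$. Let $\varphi$ be the standard normal density on $\R^{Nd}$, and let $\nu_\theta$ consist of $N$ copies of the mean of $P_\theta$. Define
\[
G(x)^t=\min_{q\in\R^{Nd}}\sum_\theta w_\theta\,\varphi(x-\nu_\theta)^t\,e^{t(1-t)\|q-\nu_\theta\|^2/2}.
\]
This function is upper semicontinuous, hence measurable. Projecting $q$ onto the convex hull of the $\nu_\theta$ increases no distance, so the minimum is attained at some $q=(q_0,\dots,q_0)$. The claimed inequality then holds with equality for $Q_x=\cN(q_0,I)$.

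It remains to bound $\int G$. For any $z$, take $q=x-z$ in the minimum and use
\[
t\|x-\nu\|^2+(1-t)\|z\|^2-t(1-t)\|x-z-\nu\|^2=\|tx+(1-t)z-t\nu\|^2 .
\]
This gives $G(x)^t\varphi(z)^{1-t}\le h(tx+(1-t)z)$ for all $x,z$, where $h=\sum_\theta w_\theta\varphi(\cdot-t\nu_\theta)$. The Pr\'ekopa--Leindler inequality \citep{prekopa1973} states that such a pointwise bound, for nonnegative measurable functions, implies $(\int G)^t(\int\varphi)^{1-t}\le\int h$. Since $\varphi$ and $h$ are probability densities, $\int G\le1$.
\end{proof}

\subsection{Ensembles}

\begin{proof}[Proof of Lemma~\ref{lem:ensemble}]
If $D(Q\|P_\theta)\ge(1-\eta)R$ for all $\theta$, any ensemble works. Otherwise choose $\theta_1$ with $D(Q\|P_{\theta_1})<(1-\eta)R$ and put $Q_1=P_{\theta_1}$. For $j\ge2$, as long as $Q_{j-1}$ violates \eqref{eq:ensemble} at some world $\theta_j$, put
\[
\alpha=\frac2{j+1},\qquad Q_j\propto Q_{j-1}^{1-\alpha}P_{\theta_j}^\alpha .
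\]
Then $Q_j$ is an ensemble of length $j$. Writing out its normalizing constant gives
\[
D(Q\|Q_j)=(1-\alpha)D(Q\|Q_{j-1})+\alpha\bigl[D(Q\|P_{\theta_j})-D_{1-\alpha}(Q_{j-1}\|P_{\theta_j})\bigr].
\]
Let $\Delta=\min\{D(Q_{j-1}\|P_{\theta_j}),R\}$. The violation says that $D(Q\|P_{\theta_j})<\Delta-\eta R$. Lemma~\ref{lem:renyi} gives
\[
D_{1-\alpha}(Q_{j-1}\|P_{\theta_j})\ge(1-\alpha)e^{-L\alpha}\Delta\ge\Delta-(1+L)\alpha R .
\]
Hence $y_j=D(Q\|Q_j)/R+\eta$ satisfies $y_1\le1$ and $y_j\le(1-\alpha)y_{j-1}+(1+L)\alpha^2$. By induction $y_j\le4(1+L)/(j+1)$, because $\frac{j-1}j+\frac1{j+1}\le1$. But $y_j\ge\eta=4(1+L)/k$. So the process stops at some $j<k$, and that $Q_j$ satisfies \eqref{eq:ensemble}.
\end{proof}

\subsection{The two codes}

We use the minimax theorem in the following form. Fix finitely many states and a loss $\ell(\theta,w)$. The vectors of expected losses of randomized encoders form a compact convex subset of $\R^m$. Therefore, if
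\[
\int\min_w\sum_\theta p_\theta P_\theta^N(x)\,\ell(\theta,w)\le c\qquad\text{for every prior }p,
\]
then one encoder has expected loss at most $c$ in every world.

Let $0<\lambda\le N(1-t)e^{-Lt}$ and $R>0$, and define
\[
\ell_\theta(Q)=\exp\bigl(\lambda\min\{D(Q\|P_\theta),R\}-\lambda R\bigr).
\]
Given a prior $p$, apply Lemma~\ref{lem:reference} with $w_\theta$ proportional to $p_\theta^t$, and note that $\sum_\theta p_\theta^t\le m^{1-t}$. Let $Q'_x\in\cE_k$ be the ensemble that Lemma~\ref{lem:ensemble} assigns to $Q_x$. By \eqref{eq:ensemble} and Lemma~\ref{lem:renyi},
\[
\log\ell_\theta(Q'_x)\le ND_{1-t}(Q_x\|P_\theta)-(1-\eta)\lambda R .
\]
Thus, for every corpus $x$,
\begin{equation}\label{eq:master}
\Bigl(\sum_\theta\bigl[p_\theta P_\theta^N(x)\,\ell_\theta(Q_x')\bigr]^t\Bigr)^{1/t}\le m^{1/t-1}e^{-(1-\eta)\lambda R}\,G(x).
\end{equation}
For nonnegative numbers $\sum z_\theta\le(\sum z_\theta^t)^{1/t}$. Integrating \eqref{eq:master} and applying the minimax theorem therefore gives an encoder $W$ with values in $\cE_k$ such that
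\begin{equation}\label{eq:encoder}
\E_\theta\,\ell_\theta(W)\le m^{1/t-1}e^{-(1-\eta)\lambda R}\qquad\text{for every }\theta .
\end{equation}
No menu has been used so far.

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Take $\lambda=nue^{Lu}/s$, which is allowed by \eqref{eq:condition}. Define $R$ by $e^{-s\lambda R}=\delta^{u/(1+u)}$, so that $e^{-(1-\eta)\lambda R}=\delta^\kappa$.

Fix an $(n,\delta)$-solvable menu and its benchmark rule. For $Q\in\cQ$, let $S_Q$ be the random failure set of the program returned on $n$ independent documents from $Q$. Put $f_\theta(Q)=\Prob(\theta\in S_Q)$, so that $f_\theta(P_\theta)\le\delta$. H\"older's inequality and Lemma~\ref{lem:renyi} give
\[
f_\theta(Q)\le\bigl(\delta\,e^{nD_{1+u}(Q\|P_\theta)}\bigr)^{u/(1+u)}\le e^{s\lambda(D(Q\|P_\theta)-R)} .
\]
Since also $f_\theta(Q)\le1$,
\begin{equation}\label{eq:transfer}
f_\theta(Q)\le\ell_\theta(Q)^s .
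\end{equation}

\emph{(i)} For each $Q\in\cE_k$, the vector $f(Q)\in\R^m$ is an average of indicator vectors of failure sets in the menu. By Carath\'eodory's theorem it is an average of at most $m+1$ of them. Make each of these programs a state. There are at most $2(m+1)m^k$ states, and they do not depend on a prior.

Fix a prior $p$ and a corpus $x$, and write $z_\theta=p_\theta P_\theta^N(x)$. One of the programs attached to $Q'_x$ has a failure set $S$ with $\sum_{\theta\in S}z_\theta^t\le\sum_\theta z_\theta^tf_\theta(Q_x')$. By \eqref{eq:transfer} with $s=t$, and then \eqref{eq:master},
\[
\sum_{\theta\in S}z_\theta\le\Bigl(\sum_{\theta\in S}z_\theta^t\Bigr)^{1/t}\le\Bigl(\sum_\theta\bigl[z_\theta\,\ell_\theta(Q_x')\bigr]^t\Bigr)^{1/t}\le m^{1/t-1}\delta^\kappa G(x).
\]
Integrate over $x$ and apply the minimax theorem.

\emph{(ii)} Use the encoder of \eqref{eq:encoder}. In state $Q$, let $H=\{\theta:f_\theta(Q)\le1/(2m)\}$. The event $S_Q\cap H=\emptyset$ has probability at least $1/2$. The decoder runs the benchmark on documents simulated from $Q$, conditioned on this event. It never fails in $H$. In a world outside $H$ we have $2mf_\theta(Q)>1$, so it fails with probability at most
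\[
2f_\theta(Q)\le2f_\theta(Q)\bigl(2mf_\theta(Q)\bigr)^{1/s-1}\le2^{1/s}m^{1/s-1}\ell_\theta(Q).
\]
Take the expectation over the state and use \eqref{eq:encoder}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:universal}]
Take $s=t=\eps/(100(1+L))$, $u=(1+\eps/2)t$ and $k=\lceil1/t\rceil$. Then $(1-t)e^{-L(t+u)}\ge1-\eps/40$ and $(1+\eps)(1-\eps/40)\ge1+\eps/2$, so \eqref{eq:condition} holds. Also $\eta\le0.04\eps$ and $u\le0.015\eps$, so
\[
\kappa\ge(1+\eps/2)(1-\eta-u)\ge1+0.4\eps .
\]
Theorem~\ref{thm:finite}(ii) gives risk at most $m^{3/t}\delta^{1+0.4\eps}\le\delta$ with $2m^k$ states.
\end{proof}

\section{Proofs for the exact frontier}\label{app:frontier}

\subsection{Achievability}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}(a)]
If $ra\le1$, taking $b=0$ shows that both frontiers vanish, and there is nothing to prove. Assume $ra>1$. For $s,t\in(0,1]$ put
\begin{equation}\label{eq:Phi}
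\Phi(s,t)=\frac{ar(1-t)}{1+rs(1-t)}=\min_{b\in\R}\Bigl\{\frac{b^2}s+(1-t)\,r(\sqrt a-b)^2\Bigr\}.
\end{equation}
Fix $s$ and $t<1$. Choose $u$ slightly below $rs(1-t)$, then $L_0$ small, then $k$ large. Condition \eqref{eq:condition} holds for all $n$, and $a\kappa$ is as close to $\Phi(s,t)$ as we wish. By Theorem~\ref{thm:finite}, it suffices to find parameters with $t<1$ and
\[
\Phi(t,t)-\tfrac1t+1\ge F_\aw(a,r),\qquad\text{respectively}\qquad\Phi(s,t)-\tfrac1s-\tfrac1t+2\ge F_\ag(a,r).
\]

\emph{Task-aware codes.} The function $\phi(t)=\Phi(t,t)-1/t+1$ has $\phi(0+)=-\infty$ and $\phi'(1)=1-ra<0$. So it is maximized at some $t\in(0,1)$. Let $b\in(0,\sqrt a)$ be the minimizer in \eqref{eq:Phi} at $s=t$, and put $\mu=\sqrt r(\sqrt a-b)$. Differentiating \eqref{eq:Phi} at its minimizer gives $0=\phi'(t)=(1-b^2)/t^2-\mu^2$. Hence $b<1$ and $\sqrt{1-b^2}=t\mu$. Therefore
\[
\phi(t)=b^2+(1-t)\mu^2-\Bigl(\frac1t-1\Bigr)(1-b^2)=b^2+\bigl(\mu-\sqrt{1-b^2}\bigr)^2\ge F_\aw(a,r).
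\]

\emph{Task-agnostic codes.} Let $b_0=\sqrt r(\sqrt{ra}-1)/(1+r)$, $b=\min\{1,b_0\}$ and $\mu=\sqrt r(\sqrt a-b)$. Then $\sqrt r(\mu-1)\ge b_0\ge b>0$, with equality in the first two places if $b_0\le1$. In particular $\mu>1$ and $b<\sqrt a$. Take $t=1/\mu$ and $s=b/(\sqrt r(\mu-1))\le1$. Since $b/s=(1-t)r(\sqrt a-b)$, this $b$ is the minimizer in \eqref{eq:Phi}. Either $s=1$ or $b=1$, so
\[
\Phi(s,t)-\frac1s-\frac1t+2=\frac{b^2-1}s+(\mu-1)^2+1=b^2+(\mu-1)^2\ge F_\ag(a,r).\qedhere
\]
\end{proof}

\subsection{Converse}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}(b)]
\emph{Parameters.} For $\mu,y\ge0$ we have $(\mu-y)_+^2=\min_{0\le\tau\le y}(\mu-\tau)^2$. Since $a'>F(a,r)$, continuity gives $b,\tau\in(0,1)$ and $\rho>0$ with
\begin{equation}\label{eq:parameters}
\rho+b>\sqrt a,\qquad b^2+(\sqrt r\rho-\tau)^2<a',
\end{equation}
and, in the task-aware case, $b^2+\tau^2<1$. Choose $\beta>0$ with
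\begin{equation}\label{eq:beta}
\beta<1-b^2-\tau^2\quad\text{(task-aware)},\qquad\beta<\min\{1-b^2,\,1-\tau^2\}\quad\text{(task-agnostic)}.
\end{equation}
Let $B\le m^\beta$, $J=\lceil m^{1-b^2}\rceil$, $n=m$ and $\xi=\rho\sqrt{2\log m/n}$.

\emph{The experiment.} The worlds are $1,\dots,m$, and a document has $m$ independent coordinates. In world $\theta$, coordinate $\theta$ has mean $\xi$ and the others have mean zero. The coordinates are either Gaussians of unit variance or $\pm1$ signs. The second version is $L$-regular with $L=2\log\frac{1+\xi}{1-\xi}\to0$. Write $\Prob_0$ for the auxiliary law in which every mean is zero.

Given $N'\in\{n,N\}$ documents, let $T_i$ be the sum of coordinate $i$ divided by $\sqrt{2N'\log m}$, and put $\mu=\rho\sqrt{N'/n}$. For fixed $y>0$, both versions satisfy
\begin{equation}\label{eq:tails}
\Prob_0(T_i\ge y)=\Prob_0(T_i\le-y)=m^{-y^2+o(1)},\qquad\Prob_i(T_i\le\mu-y)\le m^{-y^2}.
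\end{equation}
For signs these are the binomial moderate-deviation estimate and Hoeffding's inequality. The likelihood ratio of world $i$ to $\Prob_0$ is
\[
\Lambda_i=m^{2\mu T_i-\mu^2+o(1)}
\]
uniformly over corpora. This is exact for Gaussians. For signs it follows from $\log(1\pm\xi)=\pm\xi-\xi^2/2+O(\xi^3)$ and $N'\xi^3\to0$.

\emph{The benchmark.} From $n$ documents, let $S^*$ be the $J$ coordinates with the smallest $T_i$, breaking ties uniformly at random. Fix $b'\in(0,b)$ with $\rho+b'>\sqrt a$. In world $\theta$, the event $\theta\in S^*$ requires that $T_\theta\le-b'$ or that fewer than $J$ other coordinates have $T_i\le-b'$. The number of such coordinates is binomial with mean $m^{1-b'^2+o(1)}$, which exceeds $2J$ for large $m$. By \eqref{eq:tails} and the Chernoff bound, for large $m$,
\begin{equation}\label{eq:benchmark}
\Prob_\theta(\theta\in S^*)\le m^{-(\rho+b')^2}+e^{-J/4}\le\tfrac12m^{-a}.
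\end{equation}

\emph{The risk of a code.} Now consider $N$ documents. Let $\zeta_i$ be the indicator of $T_i\ge\tau$. Under $\Prob_0$ the $\zeta_i$ are independent with mean $q=m^{-\tau^2+o(1)}$. Let $S$ be the failure set of the decoded program. The risk is at least its average over the worlds, which equals $\frac1m\E_0\sum_{i\in S}\Lambda_i$. In each of the two cases we will exhibit an $(n,\delta)$-solvable menu for which
\begin{equation}\label{eq:goal}
\E_0\sum_{i\in S}\zeta_i\ge Jq/8 .
\end{equation}
Since $\mu\to\sqrt r\rho$, the risk is then at least
\[
\frac{Jq}{8m}\,m^{2\mu\tau-\mu^2+o(1)}=m^{-b^2-(\sqrt r\rho-\tau)^2+o(1)} .
\]
By \eqref{eq:parameters}, this exceeds $m^{-a'}$ for large $m$.

\emph{Task-aware codes.} Let the failure sets of the menu be all $J$-subsets. This menu is $(n,\delta)$-solvable by \eqref{eq:benchmark}. The left side of \eqref{eq:goal} is linear in the decoder, so it suffices to treat deterministic decoders. Such a decoder uses at most $2^B$ sets. For each fixed set, $\sum_{i\in S}\zeta_i<Jq/2$ has $\Prob_0$-probability at most $e^{-Jq/8}$. By \eqref{eq:beta}, $2^Be^{-Jq/8}\to0$. So with probability at least $1/2$ all these sets have $\sum_{i\in S}\zeta_i\ge Jq/2$. This gives \eqref{eq:goal} for every encoder.

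\emph{Task-agnostic codes.} Fix the encoder $W$. We may delete states of $\Prob_0$-probability zero, since they occur in no world. For a state $w$, let
\[
A_w=\{i:\ \Prob_0(\zeta_i=1\mid W=w)<q/2\}.
\]
Independence under $\Prob_0$ gives $\sum_iI(\zeta_i;W)\le I(\zeta_1,\dots,\zeta_m;W)\le B$. For $q'\le q/2$, the relative entropy of $\mathrm{Bernoulli}(q')$ from $\mathrm{Bernoulli}(q)$ is at least $(q-q')^2/(2q)\ge q/8$. Hence $\E_0|A_W|\le8B/q$, which is $o(m)$ by \eqref{eq:beta}. Call $w$ \emph{light} if $|A_w|\le m/4$. For large $m$, the state is light with $\Prob_0$-probability at least $1/2$.

Let the menu consist of the $J$-subsets $S$ with $|S\cap A_w|\le J/2$ for every light $w$. By Hoeffding's inequality for sampling without replacement, the fraction of $J$-subsets outside the menu is at most $2^Be^{-J/8}$. By \eqref{eq:beta}, this tends to zero faster than any power of $m$.

The benchmark for this menu returns $S^*$ if it is in the menu, and a fixed member otherwise. In world $\theta$, conditionally on $\theta\notin S^*$, the set $S^*$ is uniform among the $J$-subsets that avoid $\theta$. These are at least half of all $J$-subsets. By \eqref{eq:benchmark} the benchmark fails with probability at most $\frac12m^{-a}+2^{B+1}e^{-J/8}\le m^{-a}$, so the menu is $(n,\delta)$-solvable.

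Finally, in a light state $w$ every decoded set has at least $J/2$ elements outside $A_w$. Given the state, this set is independent of the corpus. Hence $\E_0[\sum_{i\in S}\zeta_i\mid W=w]\ge Jq/4$, and \eqref{eq:goal} follows.
\end{proof}

\subsection{The data cost}

\begin{proof}[Proof of Corollary~\ref{cor:overhead}]
Put $y(b)=\sqrt{1-b^2}$ for task-aware codes and $y(b)=1$ for task-agnostic codes. Let $a>1$. The expression minimized in $F(a,r)$ is larger than, equal to or smaller than $a$ according as $\sqrt r$ is larger than, equal to or smaller than
\[
\frac{y(b)+\sqrt{a-b^2}}{\sqrt a-b}.
\]
Maximizing over $b\in[0,1]$ gives $\sqrt{r_*}$. For $y=1$ the ratio increases in $b$, so its maximum is at $b=1$. As $a\to\infty$ the ratio is $1+(y(b)+b)/\sqrt a+O(1/a)$, uniformly in $b$, which gives the two expansions.

Let $a\le1$. For $b$ slightly below $\sqrt a$ we have $\sqrt r(\sqrt a-b)\le y(b)$, so $F(a,r)\le b^2<a$. If $a<1$, take $b=\sqrt a-z$, $\rho=2z$ and $\tau=\sqrt r\rho$ with $z>0$ small. Then \eqref{eq:parameters} holds with $a'=a$, and \eqref{eq:beta} allows $\beta$ arbitrarily close to $1-a$.
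\end{proof}

\section{Proofs for the coverage number}\label{app:coverage}

\begin{proof}[Proof of Theorem~\ref{thm:coverage}]
\emph{(i)} For $Q\in\cE_k$, the set $H(Q)=\{\theta:D(Q\|P_\theta)<\gamma\}$ is empty or belongs to $\cH_\gamma$. As $K_\gamma<\infty$, some program $\pi_Q$ serves it. Let $H\in\cH_{(1-\eps)\gamma}$, and let $Q$ attain $C(H)$. On a finite alphabet the proof of Lemma~\ref{lem:ensemble} applies to every law $Q$, since it uses Lemma~\ref{lem:renyi} only for the ensembles $Q_{j-1}$. With $R=\gamma$ and $\eta\le\eps$, it gives $Q'\in\cE_k$ with $H\subseteq H(Q')$. So the at most $2m^k$ programs $\pi_{Q'}$ cover $\cH_{(1-\eps)\gamma}$.

For the risk bound, use \eqref{eq:encoder} with $R=\gamma$, $t=1/k$ and $\lambda=N(1-t)e^{-Lt}$, and decode $Q$ to $\pi_Q$. Failure in world $\theta$ implies $\ell_\theta(W)=1$. The bound follows because
\[
(1-\eta)\lambda\ge N\bigl(1-5(1+L)/k\bigr)\ge(1-\eps)N .
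\]

For the extension to infinite classes, let $\theta_0$ be a net point for $\theta$. Then $P_\theta^N\le e^{N\xi}P_{\theta_0}^N$. Also $D(Q\|P_\theta)\le D(Q\|P_{\theta_0})+\xi$ and $\lambda\le N$, so $\ell_\theta\le e^{N\xi}\ell_{\theta_0}$. The bound is thus multiplied by at most $e^{2N\xi}$.

\emph{(ii)} Let both the worlds and the letters be $1,\dots,m$, and put $h=L/2$. Let $P_\theta(x)$ be proportional to $e^{-h}$ if $x=\theta$ and to $1$ otherwise. This experiment is $L$-regular. We use the classical identity
\[
C(H)=-\log\min_w\sum_x\prod_{\theta\in H}P_\theta(x)^{w_\theta},
\]
where $w$ ranges over probability vectors on $H$; a proof is given in \citet{song2026}. By convexity and symmetry the uniform $w$ is optimal. So every set of size $j$ has difficulty
\[
C_j=\log\frac{m-g(1)}{m-g(j)},\qquad g(j)=j\bigl(1-e^{-h/j}\bigr).
\]
The function $g$ increases strictly to $h$, and $mC_j\to g(j)-g(1)$ for fixed $j$ as $m\to\infty$.

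Let the success regions be all sets of size $l$, and put $\gamma=C_{l+1}$. Then $\cH_\gamma$ consists of the nonempty sets of size at most $l$, so $K_\gamma=\binom ml$. Taking $l=\lfloor m/2\rfloor$ proves the last claim.

For the first claim, let $j=\lfloor(1+L)/(10\eps)\rfloor$. Then $j\ge h$ and $j\ge(1+L)/(20\eps)$. The inequality $z-1+e^{-z}\ge z^2/3$ on $[0,1]$ gives $h-g(j)\ge h^2/(3j)$. On the other hand,
\[
h-g(1)\le\min\{h,h^2/2\}\le3h^2/(1+L).
\]
Hence $h-g(j)>\eps(h-g(1))$, that is, $g(j)-g(1)<(1-\eps)(h-g(1))$. For a large fixed $l\ge j$ and all large $m$, we therefore have $C_j<(1-\eps)C_{l+1}$. Every $j$-set must then be covered, and one program covers $\binom lj$ of them. For large $m$,
\[
K_{(1-\eps)\gamma}\ge\binom mj\Big/\binom lj\ge(m/l)^j\ge m^{j/2}\ge m^{(1+L)/(40\eps)} .\qedhere
\]
\end{proof}

\end{document}
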